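# A Square-Root Law for Reversible Topological ε-Machines

Claude

*Autonomous unpublished manuscript*

**Abstract.** We count the time-reversible processes generated by topological ε-machines. Over a fixed alphabet of $k\ge2$ symbols there are $n^{(k-1)n}2^{O(n)}$ such machines with $n$ states. We prove that $n^{(k-1)n/2+o(n)}$ of them are reversible: to leading order in the exponent, the square root of the total. The same count holds if only the support must be reversible, and also if reversal may be combined with an involution of the symbols. Causal reversibility behaves differently, holding for at least a fraction $2^{-O(n)}$ of the machines. The upper bound comes from a theorem on regular languages: the number of reversal-closed languages whose minimal automaton has $n$ states is also $n^{(k-1)n/2+o(n)}$.

**A palindrome is fixed by half of its letters, and a symmetric matrix by about half of its entries. In both cases the symmetry pairs up the parts of a description. Time reversal offers no such pairing for a predictive model. Reversing the arrows of an ε-machine usually destroys its unifilarity, even when the process is perfectly reversible. We show that, for topological ε-machines, reversibility nevertheless removes half of the information needed to specify the machine. The pairing is found among the words that the machine generates, each of which can be explained once from the left and once from the right.**

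## I. Introduction

Ellison, Mahoney, James, Crutchfield, and Reichardt [1] distinguished several kinds of reversibility for stationary processes. They also surveyed the small topological ε-machines enumerated in Ref. [2] and found that most are irreversible. Here we ask about the rest. How many reversible machines are there, and how much does each kind of reversibility constrain a machine?

Counting automata without a symmetry is well understood [3–5]. For the symmetric count, the closest result we know is that of Drmota and Nedela [6]: the logarithm of the number of reflexible maps is asymptotically half that of all orientable maps. There, reflection permutes the parts of the object being counted. Automata for reversal-closed languages instead carry a symmetric pairing on their states, as described by Im and Khovanov [7], and this pairing need not come from a permutation. We know of no earlier asymptotic estimate for the number of such automata or of reversible ε-machines.

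Section II states the results. Section III gives the lower bounds through two families of examples, and Sec. IV reduces the upper bound to a count of languages. Section V carries out that count, with one lemma proved in the Appendix.

## II. Machines and Their Symmetries

### A. Definitions

Fix the alphabet $\mathcal A=\{0,\dots,k-1\}$ with $k\ge2$. Logarithms are binary, and implied constants depend only on $k$.

A *topological ε-machine* is a strongly connected directed graph with edge labels in $\mathcal A$. The edges leaving a state have distinct labels and equal probabilities, and no two states admit the same set of words. Its *support* $L$ is the set of words that label paths. Let $N_{n,k}$ count those with $n$ states that use all $k$ symbols, up to renaming states.

We use two known facts.

* **(F1)** Such a graph has a synchronizing word: a word in $L$ all of whose paths end in one state. Moreover, $L$ determines the graph up to renaming states [8, Sec. 3.3].
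* **(F2)** A finite, strongly connected, unifilar hidden Markov model whose states have distinct future distributions is the ε-machine of the process it generates [9].

Given an involution $\theta$ of $\mathcal A$, write $\widetilde w=\theta(w_\ell)\cdots\theta(w_1)$ for $w=w_1\cdots w_\ell$. Ordinary reversal is the case $\theta=\mathrm{id}$. In every case $\widetilde{uv}=\widetilde v\,\widetilde u$.

### B. Reversibility

Following Ref. [1], let $M^\pm$ denote, here, the forward and reverse ε-machines and $C_\mu^\pm$ their state entropies. Among the $N_{n,k}$ machines:

* $N^{\rm rev}_{n,k}$ counts the *reversible* ones, with $M^+=M^-$;
* $N^{\rm sup}_{n,k}$ counts the *support reversible* ones, whose support is closed under ordinary reversal;
* $N^{\rm inv}_{n,k}$ counts those with $L=\widetilde L$ for some involution $\theta$;
* $N^{\rm cau}_{n,k}$ counts the *causally reversible* ones, with $C_\mu^+=C_\mu^-$.

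Clearly $N^{\rm rev}_{n,k}\le N^{\rm sup}_{n,k}\le N^{\rm inv}_{n,k}$.

**Theorem 1.** *For fixed $k\ge2$ and $n\to\infty$, both $\log N_{n,k}$ and $\log N^{\rm cau}_{n,k}$ equal $(k-1)n\log n+O(n)$, while*

$$\tfrac{k-1}{2}\,n\log n-O(n)\le\log N^{\rm rev}_{n,k}\le\log N^{\rm inv}_{n,k}\le\tfrac{k-1}{2}\,n\log n+O\!\left(\frac{n\log n}{\log\log n}\right).$$

Call $f:\mathcal A^*\to\{0,1\}$ *symmetric* if $f(w)=f(\widetilde w)$ for all $w$. Let $\mathcal F_n$ be the set of symmetric functions whose minimal complete deterministic automaton has $n$ states.

**Theorem 2.** *For fixed $k\ge2$ and any involution $\theta$,*

$$\log|\mathcal F_n|\le\tfrac{k-1}{2}\,n\log n+O\!\left(\frac{n\log n}{\log\log n}\right).$$

*For ordinary reversal, also $\log|\mathcal F_n|\ge\frac{k-1}{2}n\log n-O(n)$.*

## III. Examples

### A. Causal Reversibility

Take the states to be $\mathbb Z_n$, with $n\ge2$. Let symbol $0$ act by $i\mapsto i+1$, and each symbol $x\ge1$ by a permutation $P_x$, with $P_1(0)=0$. Delete the loop labeled $1$ at state $0$.

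The graph is strongly connected. The word $0^j1$ is forbidden from state $-j$ alone, so the graph is a topological ε-machine. This also fixes the names of its states. Hence the $(n-1)!\,(n!)^{k-2}$ choices give distinct machines.

Each state $i$ has the same in-degree and out-degree $d(i)$, so the stationary distribution $\pi$ is proportional to $d$. In the time-reversed model, the reverse of an edge $i\to j$ has probability $\pi(i)/(d(i)\pi(j))=1/d(j)$. That model is a machine of the same kind, built from the inverse permutations. By (F2) it is $M^-$. It has the same stationary distribution, so $C_\mu^+=C_\mu^-$. Therefore

$$\log N_{n,k}\ge\log N^{\rm cau}_{n,k}\ge(k-1)n\log n-O(n).$$

### B. Microscopic Reversibility

Now take $P_x(i)=-I_x(i)$, where each $I_x$ is an involution of $\mathbb Z_n$ and $I_1(0)=0$. Whenever $i\to j$ is an edge, so is $-j\to-i$, with the same label. Thus $i\mapsto-i$ is an isomorphism from $M^+$ to $M^-$.

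A set of $m$ points has at least $\lfloor m/2\rfloor!$ involutions. This gives the lower bound on $N^{\rm rev}_{n,k}$.

If we keep the loop and make $0$ the initial state and the only accepting state, we obtain distinct minimal automata for reversal-closed languages. This gives the lower bound in Theorem 2.

### C. The Survey Revisited

The binary counts in Table II of Ref. [1] give the following values. By Theorem 1, the ratio in the last column tends to $1/2$.

| $n$ | $N_{n,2}$ | $N^{\rm rev}_{n,2}$ | $\log N^{\rm rev}_{n,2}/\log N_{n,2}$ |
|---|---|---|---|
| 3 | 78 | 54 | 0.92 |
| 4 | 1,388 | 311 | 0.79 |
| 5 | 35,186 | 2,079 | 0.73 |
| 6 | 1,132,613 | 12,990 | 0.68 |

## IV. From Machines to Languages

Choose a start state in a machine and send its missing edges to a new dead state. The result is specified by a spanning tree, with $2^{O(n)}$ possible shapes, and the targets of the remaining $(k-1)n+O(1)$ edges. So $\log N_{n,k}\le(k-1)n\log n+O(n)$.

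Suppose now that $L=\widetilde L$. Choose a synchronizing word $z$ and set

$$f(w)=1\iff z\,w\,\widetilde z\in L .$$

This function is symmetric. It is computed with at most $n+1$ states: start where $z$ ends, and accept at the states from which $\widetilde z$ can be read.

By strong connectivity, $L$ is the set of subwords of the words with $f(w)=1$. By (F1), then, $f$ determines the machine. Summing over $\theta$ and over automaton sizes up to $n+1$, the remaining bound in Theorem 1 follows from the upper bound in Theorem 2.

## V. Counting Symmetric Languages

The edges outside a spanning tree carry about $(k-1)n\log n$ bits. We reveal $f$ gradually and forecast each value twice, from the runs of $w$ and of $\widetilde w$. The two forecasts together use up this budget only once, so the better one costs at most half of it.

Covering each bit twice is the idea behind Shearer's inequality [10]. The forecasts use shrinking lists of candidates, as in the halving algorithm [11]. The work lies in making each forecast depend only on values already revealed.

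### A. Trees and Blocks

Let $n$ be large and $f\in\mathcal F_n$. Distinct members of $\mathcal F_n$ differ on a word of length at most $2n$ [12], so we ignore longer words.

Write $\prec$ for the order by length and then lexicographically. The $\prec$-least words reaching the states of $f$ form a prefix-closed tree $\tau$ of size $n$. An *exit* is a word outside $\tau$ whose proper prefixes all lie in $\tau$. There are $(k-1)n+1$ exits. Each exit $e$ reaches the same state as some $T(e)\in\tau$, and $T(e)\prec e$.

Every word outside $\tau$ is uniquely $ev$ with $e$ an exit. We call $v$ its *tail*, and we have

$$f(ev)=f(T(e)v).\tag{1}$$

For $t\prec e$, let $h(e,t)$ be the length of their longest common prefix if $|t|=|e|$, and $-1$ otherwise.

The *signature* of a word $w$ of length $\ell$ is the sequence of unordered pairs $\{w_i,\widetilde w_i\}$, $1\le i\le\lfloor\ell/2\rfloor$, cut off after the first pair of distinct letters. A *block* consists of all words with a given length and signature. Its *border* $a$ is the word spelled by the pairs of equal letters.

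A *central* block consists of the words $am\widetilde a$ of its length with $|m|\le1$. Any other block has a *type* $(a,\{x,y\})$ with $x\ne y$, and two *sides*:

$$S_x=\{a\,x\,m\,\widetilde y\,\widetilde a\},\qquad S_y=\{a\,y\,m\,\widetilde x\,\widetilde a\}.$$

Reversal swaps the sides, so the values of $f$ on either side determine those on the block.

Order pairs by their smaller letter and then by their larger one. Lowering a letter then lowers the pair. Order blocks by length and then lexicographically by signature, and order each block lexicographically. From now on, "earlier" and "precedes" refer to this order.

**Definition.** The word $w=ev$ is *folded* if $\widetilde v$ is a proper prefix of $e$. Its *cone* is then the set of words of length $|w|$ that begin with $\widetilde v$ and end with $v$.

A cone is a union of consecutive blocks. Each exit has at most one folded word of each length.

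**Lemma 1.** *Let $w=ev$, and let $t\in\tau$ with $t\prec e$.*

*(a) If $w$ is not folded, then $tv$ lies in an earlier block, or precedes $w$ on the same side of the same block.*

*(b) If $w$ is folded and $h(e,t)<|v|$, then $tv$ precedes the cone of $w$.*

*(c) If $w$ is folded and $h(e,t)\ge|v|$, then $tv$ lies in the cone of $w$. Either $tv\in\tau$, or $tv$ is folded, with a shorter tail and a cone containing that of $w$.*

**Proof.** The case $|t|<|e|$ is immediate. Otherwise put $i=h(e,t)$ and $j=|v|$, and let $\alpha$ be the length of the border of $w$.

If $i<j$ and $i\le\alpha$, replacing $e$ by $t$ keeps the first $i$ pairs and lowers the next. So $tv$ lies in an earlier block. Folded words have $j\le\alpha$, so this also proves (b).

If $w$ is not folded, then $j\ge|e|>i$ or $\alpha<j$. The only remaining case is therefore $\alpha<\min(i,j)$. Then $tv$ has the same first and last $\alpha+1$ letters as $w$, which proves (a).

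In (c), $t$ begins with $\widetilde v$. If $tv=e'v'$ with $e'$ an exit, then $v'$ is a proper suffix of $v$. So $\widetilde{v'}$ is a prefix of $\widetilde v$ and a proper prefix of $e'$. ∎

**Lemma 2.** *Suppose $f,f'\in\mathcal F_n$ have the same tree and agree on all blocks before $\beta$. If the border of $\beta$ is not in $\tau$, they agree on $\beta$.*

**Proof.** Every word of $\beta$ has the form $em\widetilde e$ with $e$ an exit. Let $t$ and $t'$ be its targets for $f$ and $f'$. The words $tm\widetilde e$, $tm\widetilde{t'}$, and $em\widetilde{t'}$ lie in earlier blocks, since each is shorter or has its first changed pair lowered. By Eq. (1) and its mirror image,

$$\begin{aligned}f(em\widetilde e)&=f(tm\widetilde e)=f'(tm\widetilde e)=f'(tm\widetilde{t'})\\&=f(tm\widetilde{t'})=f(em\widetilde{t'})=f'(em\widetilde{t'})=f'(em\widetilde e).\qquad∎\end{aligned}$$

### B. Candidate Lists

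Set

$$R=3\lceil(\log n)^{1/3}\rceil,\quad\delta=(\log n)^{-1/6},\quad\eta=(\log n)^{-2},\quad p=\eta\,2^{-R-1},\quad K=(\log n)^6/p .$$

A *candidate* for the exit $e$ is a pair $(t,\sigma)$ with $t\in\tau$, $t\prec e$, and $\sigma=\sigma_0\cdots\sigma_R\in\{0,1\}^{R+1}$. Its *guess* for $f(ev)$ is

* $\sigma_{h(e,t)-|v|}$, if $ev$ is folded and $0\le h(e,t)-|v|\le R$;
* $f(tv)$, otherwise.

At a folded word, the candidate is *deferred* if $h(e,t)>|v|+R$.

By Eq. (1), some candidate with $t=T(e)$ guesses every value correctly. Fix one and call it *true*.

The *row* of $e$ consists of the words $ev$, in order. We attach a list $C(w)$ to each word of the row. Start with all candidates, and after each word delete those that guessed wrongly. As soon as at most $K$ remain, keep only the true one. The position of the true candidate at that moment, in a fixed ordering of candidates, is the *index* of $e$. Thus every list is a singleton or has more than $K$ members.

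Let $q(w)$ be the fraction of $C(w)$ that guesses $f(w)$. The next list has at most $q(w)|C(w)|$ members, and no list is empty. Multiplying along all rows gives

$$\prod_{w\notin\tau}q(w)\ge\big(n2^{R+1}\big)^{-(k-1)n-1}.\tag{2}$$

**Lemma 3.** *Suppose $\tau$ and the indices are given.*

*(a) For folded $w$, the list $C(w)$ and the guesses of its nondeferred members are determined by the values of $f$ before the cone of $w$.*

*(b) Let $w\notin\tau$ be nonfolded and lie in a noncentral block whose border is in $\tau$. Then $C(w)$ and all its guesses are determined by the values of $f$ on earlier blocks and on earlier words of the same side.*

**Proof.** The list $C(ev)$ is determined by the values $f(ev')$ and $f(tv')$ for the earlier words $ev'$ of the row. The cone of a folded word contains no other word of its row.

In (a), each earlier $ev'$ therefore precedes the cone, and it is either shorter or nonfolded. Now apply Lemma 1(a) and (b).

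In (b), $e$ is longer than the border, so its row meets only one side of the block. Lemma 1(a) handles $w$ and each nonfolded $ev'$. If $ev'$ is folded, its whole cone precedes the block of $w$, and Lemma 1(b) and (c) apply. ∎

### C. Advice

Only deferred guesses can require values that are not yet available. Near the well-balanced branchings of $\tau$, we estimate them from a small sample.

Let $\nu(u)$ be the number of words of $\tau$ with prefix $u$. A type $(a,\{x,y\})$ with $a\in\tau$ is *balanced* if $\nu(ax)$ and $\nu(ay)$ are both at least $\delta\nu(a)$. In that case $\nu(ax)\le(1-\delta)\nu(a)$. Hence:

$$\text{a word has at most }(\ln n)/\delta\text{ prefixes }ax\text{ belonging to balanced types.}\tag{3}$$

Let $J(u)$ be the set of $j\ge0$ such that $|a|-R\le j\le|a|$ for one of these prefixes $ax$ of $u$. Then $|J(u)|=O((\log n)^{3/2})$.

A folded word $ev$ is *active* if $|v|\in J(e)$. It is *sampled* if it is active and its list has more than $K$ members. There are $O(n(\log n)^{3/2})$ active words.

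If $(t,\sigma)$ is deferred at an active word $ev$, then $t$ shares the relevant prefix $ax$ with $e$. So $|v|\in J(t)$, and $\widetilde v$ is a prefix of $t$.

**Lemma 4.** *There is a set $\Gamma\subseteq\tau\times\{0,1\}^{R+1}$ with $|\Gamma|\le2\eta n$ such that, for every sampled $w$, the set $\Gamma\cap C(w)$ is nonempty and the fraction of it that guesses $f(w)$ is at least $q(w)-\eta$.*

**Proof.** Include each pair independently with probability $p$. By Markov's inequality, the size bound fails with probability at most $1/2$.

For sampled $w$, put $\mu=p|C(w)|\ge(\log n)^6$. By Chernoff's bound, the number of included members of $C(w)$ guessing a given bit is within $\eta\mu/4$ of its mean, except with probability $2e^{-\eta^2\mu/48}$. Since $\eta^2\mu\ge(\log n)^2$, a union bound covers all sampled words and both bits. The required fraction is then at least $(q(w)-\eta/4)/(1+\eta/2)\ge q(w)-\eta$. ∎

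The *advice* for $f$ consists of:

1. the tree $\tau$ and the values of $f$ on it;
2. the indices of the exits;
3. one such set $\Gamma$, with the values $f(tv)$ for all $(t,\sigma)\in\Gamma$ and all prefixes $\widetilde v$ of $t$ with $|v|\in J(t)$.

These take $O(n)$, $O(nR)$, and $o(n)$ bits, respectively. So there are $2^{O(nR)}$ possible advices. From now on, fix the class $\mathcal C$ of all $f\in\mathcal F_n$ with one given advice.

The *coin* of a sampled word $w$ shows the bit $b$ with probability $(\rho_b+\eta)/(1+2\eta)$, where $\rho_b$ is the fraction of $\Gamma\cap C(w)$ guessing $b$. The advice supplies the deferred guesses. So, by Lemma 3(a), the coin is determined by the values before the cone of $w$.

Let $\hat q(w)$ be the probability that this coin shows $f(w)$. For words that are not sampled, put $\hat q(w)=q(w)$. Lemma 4 gives $\hat q\ge q/(1+2\eta)$, and Eq. (2) becomes

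$$\log\prod_{w\notin\tau}\hat q(w)\ge-(k-1)\,n\log n-O(nR).\tag{4}$$

### D. A Hidden Process on Folded Words

Given $f\in\mathcal C$, define random bits $\xi(w)$ as follows. On $\tau$, put $\xi=f$. For each folded word $w=ev$, make an independent choice:

* If $w$ is sampled, let $\xi(w)$ be a toss of its coin.
* Otherwise draw $(t,\sigma)$ uniformly from $C(w)$. If it is deferred, *copy*: put $\xi(w)=\xi(tv)$. If not, let $\xi(w)$ be its guess.

By Lemma 1(c), copying shortens the tail, so $\xi$ is well defined. Taking the folded words in the order $\prec$ shows that $\xi=f$ on all of them with probability $\prod\hat q(w)>0$.

For a subset $S$ of a block $\beta$, define

$$m(S)=\mathbb P\big(\xi=f\text{ on the folded words of }S\ \big|\ \xi=f\text{ on the folded words of earlier blocks}\big).$$

Then

$$m(S)\ge m(\beta)\qquad\text{and}\qquad\prod_\beta m(\beta)=\prod_{w\text{ folded}}\hat q(w).\tag{5}$$

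A chain of copies starting at $w$ visits only words of $\tau$ and folded words whose cones contain $w$. By Lemma 3(a), the joint law of $\xi$ on $\beta$ and the earlier blocks is therefore determined by the values of $f$ on the earlier blocks.

### E. Two Forecasts for Every Block

A *forecast* for a set of words in $\beta$ is a probability distribution on their values that depends only on the advice and on the values in earlier blocks. Its *score* is the probability it gives to the values of $f$. For data that no member of $\mathcal C$ produces, we choose the distribution arbitrarily.

We have just seen that $m(S)$ is the score of a forecast for the folded words of $S$. The next lemma, proved in the Appendix, says that the two sides of a balanced block are almost independent.

**Lemma 5.** *For each balanced type, the letters $x,y$ can be named so that the following holds. In every block $\beta$ of that type, the folded words of $S_x$ have a forecast whose score $\kappa^\circ$ satisfies*

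$$m(S_y)\,\kappa^\circ\ge2^{-D_\beta}m(\beta),$$

*where $D_\beta\ge0$ and, for every $f\in\mathcal C$, the sum over all balanced blocks is*

$$\sum_\beta D_\beta=O\!\left(nR^2+\frac{n\log n}{\delta R}\right).$$

**Proof of the upper bound in Theorem 2.** For each block we construct two forecasts whose scores satisfy

$$\kappa_\beta\,\kappa'_\beta\ge2^{-D_\beta}\,m(\beta)\prod_{\substack{w\in\beta\setminus\tau\\ w\text{ not folded}}}q(w).\tag{6}$$

*Border outside $\tau$.* By Lemma 2, both scores can be $1$. Take $D_\beta=0$.

*Central block with border in $\tau$.* Use fair coins, with $D_\beta=2|\beta|$. These blocks contain at most $(k+1)n$ words in all.

*Noncentral block with border in $\tau$.* Make one forecast from each side. First forecast the side's folded words, as specified below, and read its words in $\tau$ from the advice. Then go through its remaining words in order, choosing each value according to the proportions of guesses in its list. Lemma 3(b) permits this, and each such word contributes the factor $q(w)$. Finally, fill in the other side by symmetry.

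If the type is balanced, forecast the folded words with scores $m(S_y)$ and $\kappa^\circ$. Lemma 5 gives Eq. (6).

If it is unbalanced, name the letters so that $\nu(ax)<\delta\nu(a)$. Use $m(S_y)$ on $S_y$ and fair coins on $S_x$. By Eq. (5), Eq. (6) holds with $D_\beta$ the number of folded words in $S_x$.

Such a folded word has a tail of length at most $|a|$. It therefore equals $s\,\widetilde y\,\widetilde a$ for some $s\in\tau$ beginning with $ax$. Over all lengths, this type has at most $\nu(ax)$ of them. A word of $\tau$ has at most $\log n/\log(1/\delta)$ prefixes $ax$ with $\nu(ax)<\delta\nu(a)$. So the unbalanced blocks contribute at most $kn\log n/\log(1/\delta)$ to $\sum D_\beta$.

With our parameters, the total over all blocks is

$$\sum_\beta D_\beta=O\!\left(\frac{n\log n}{\log\log n}\right).$$

The products $P(f)=\prod_\beta\kappa_\beta$ and $P'(f)=\prod_\beta\kappa'_\beta$ each sum to at most $1$ over $\mathcal C$. By the Cauchy–Schwarz inequality, so does $\sqrt{P(f)P'(f)}$. Equations (4)–(6) give, for every $f\in\mathcal C$,

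$$\log\big(P(f)P'(f)\big)\ge-(k-1)\,n\log n-O\!\left(\frac{n\log n}{\log\log n}\right).$$

Hence $\log|\mathcal C|\le\frac{k-1}{2}n\log n+O(n\log n/\log\log n)$. Summing over the $2^{O(nR)}$ advices completes the proof of Theorem 2, and with it Theorem 1. ∎

## VI. Conclusion

Among topological ε-machines, the notions of reversibility in Ref. [1] fall on two scales. Equality of the forward and reverse statistical complexities removes at most a constant number of bits per state. Reversibility of the support removes half of the whole description. Requiring the word probabilities to be reversible as well removes nothing more at leading order.

Two points remain open. First, our upper bound has error $O(n\log n/\log\log n)$, while the examples have error $O(n)$. Second, Ref. [1] allows reversal to be combined with any permutation of the symbols. If the order of that permutation is not divisible by four, an odd power of it is an involution, and Theorem 1 applies. This covers every case with $k\le3$. We have not treated orders divisible by four.

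## Appendix: Balanced Blocks Have Almost Independent Sides

We prove Lemma 5. Fix a balanced type $(a,\{x,y\})$ and put $\alpha=|a|$.

### 1. Choosing the side

Say that a letter $y$ *continues* $a$ if $\alpha>R$ and the last $2R/3+1$ letters of $ay$ have a period smaller than $R/3$.

At most one letter continues $a$, by an elementary case of the Fine–Wilf argument [13]. Indeed, if $y$ does so with period $g$ and $y'$ with period $g'$, then

$$y=a_{\alpha+1-g}=a_{\alpha+1-g-g'}=a_{\alpha+1-g'}=y'.$$

Name the letters of the type so that $y$ does not continue $a$.

### 2. The forecast

Let $\beta$ be a block of this type and of length $\ell$. A copy is *forced* if it starts from a word $ev$ with a singleton list. It then leads to $T(e)v$ and preserves both $f$ and $\xi$.

Any copy from a word with tail length at least $\alpha-R$ preserves the first $\alpha+1$ letters, because the candidate is deferred. Also, a folded word that begins with $ax$ and has tail length in $[\alpha-R,\alpha]$ is active. It is therefore sampled or has a singleton list.

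From each folded word of $S_x$, follow forced copies for as long as the current tail has length at least $\alpha-R$. The word $\omega$ at which this stops is one of three kinds:

1. a word of $\tau$, or a word whose only candidate is not deferred;
2. a sampled word;
3. a *survivor*, meaning a folded word with tail shorter than $\alpha-R$.

By Lemma 3(a), the earlier blocks determine these chains, the values at ends of the first kind, and the coins at ends of the second kind.

A sampled end is *fresh* if no chain of forced copies, possibly empty, leads to it from a folded word in an earlier block. If it is not fresh, its value is known.

Let $\lambda(e)$ be the least length of a word in the row of $e$ with a singleton list, or $\infty$ if there is none. If $\lambda(e)<\ell$, then $T(e)$ is determined by the advice and the words shorter than $\ell$. A survivor is *old* if it can be reached from a word in an earlier block by replacements $ev\mapsto T(e)v$ with $\lambda(e)<\ell$. Its value is then known. Otherwise it is *new*.

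The forecast tosses the coin of each distinct fresh end and a fair coin for each distinct new survivor. It then gives every folded word of $S_x$ the value at its end. With $D_\beta$ the number of new survivors, its score is

$$\kappa^\circ=2^{-D_\beta}\prod_{\omega\text{ fresh}}\hat q(\omega).$$

### 3. Fresh coins are independent

We claim that no possible chain of copies $w_0\to w_1\to\cdots\to\omega$ leads to a fresh end from $S_y$ or from an earlier block.

All tails in such a chain have length at least $\alpha-R$. So all its words begin with $ax$, which excludes $w_0\in S_y$.

Suppose $w_0$ lies in an earlier block. Let $w_i$ be the first word of the chain with tail length at most $\alpha$. From $w_i$ onward the words are active, so every copy is forced. It suffices to show that $w_i$ lies in an earlier block, since this contradicts freshness.

For $i=0$ this is the assumption. For $i>0$, both $w_0$ and $w_i$ lie in the cone of $w_{i-1}$, whose tail is longer than $\alpha$. Both signatures therefore begin with the pairs of $a$ followed by $\{x,x\}$. So $w_0$ and $w_i$ compare with $\beta$ in the same way, which proves the claim.

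The coins at fresh ends are thus independent of $\xi$ on $S_y$ and on the earlier blocks. If $\xi=f$ on the folded words of $\beta$, each of these coins must show $f(\omega)$. Hence

$$m(\beta)\le m(S_y)\prod_{\omega\text{ fresh}}\hat q(\omega)=2^{D_\beta}\,m(S_y)\,\kappa^\circ .$$

### 4. New survivors are rare

Survivors exist only if $\alpha>R$. For $0\le h\le R$, write $a=b_hc_h$ with $|c_h|=h$.

For each new survivor, of any length $\ell$, choose a word $w\in S_x$ leading to it. Write $w=u_h\widetilde{b_h}$. Then $u_h$ begins with $ax$, and $\widetilde{u_h}$ begins with $c_hy$.

The copies with tail length at least $\alpha-h$ turn $u_h$ into a word $r_h\in\tau$. This word begins with $ax$ and has length $\ell-\alpha+h$. Given $a$, the pair $(r_h,h)$ determines the survivor.

Call the survivor *recent* if its chain uses an exit $e$ with $\lambda(e)\ge\ell-R$. Every exit in the chain has $\lambda(e)\le\ell$. Given $e$, there are therefore at most $R+1$ choices for $\ell$, then $R+1$ for $\alpha$, and $k$ for $y$. These determine the type and the survivor. So all balanced types together have $O(nR^2)$ recent survivors.

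For the other new survivors of our fixed type, we claim that the sets

$$\{r_h:\ 2R/3<h\le R\}$$

are pairwise disjoint.

Suppose that $r_h=r'_{h'}$ for two distinct such survivors, of lengths $\ell$ and $\ell'$. If $h=h'$, they would coincide. So we may assume $h<h'$, and then $\ell'=\ell-(h'-h)>\ell-R$. Neither survivor is recent, so every exit used by either chain has $\lambda(e)<\ell'$.

Put $u=u_h$ and $u'=u'_{h'}$. Replacements that are known at both lengths turn $u$ and $u'$ into the same word. Consequently the first survivor can also be reached from $u'\widetilde{b_h}$, and the second from $u\widetilde{b_{h'}}$.

Suppose $\widetilde u$ and $\widetilde{u'}$ differ within their first $h+1$ letters, and look at the first difference.

* If $\widetilde{u'}$ is smaller there, compare $u'\widetilde{b_h}$ with $w=u\widetilde{b_h}$. Both begin with $ax$. Their reversals first differ within $\alpha+1$ letters, and that of $u'\widetilde{b_h}$ is smaller. So $u'\widetilde{b_h}$ lies in an earlier block, and the first survivor is old.
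* If $\widetilde u$ is smaller there, the same comparison of $u\widetilde{b_{h'}}$ with $u'\widetilde{b_{h'}}$ shows that the second survivor is old.

Both cases are impossible, so $c_hy$ is a prefix of $c_{h'}y$. It is also a suffix. Hence $c_{h'}y$ has period $h'-h<R/3$, and $y$ continues $a$. This contradicts our choice of side and proves the claim.

Each of the disjoint sets contains $R/3$ words of $\tau$ beginning with $ax$. So this type has at most $3\nu(ax)/R$ new survivors that are not recent. By Eq. (3), the sum of $\nu(ax)$ over all balanced types is at most $kn(\ln n)/\delta$. Adding the recent survivors gives

$$\sum_\beta D_\beta=O\!\left(nR^2+\frac{n\log n}{\delta R}\right),$$

which completes the proof of Lemma 5. ∎

## References

1. C. J. Ellison, J. R. Mahoney, R. G. James, J. P. Crutchfield, and J. Reichardt. Information symmetries in irreversible processes. arXiv:1107.2168, 2011.
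2. B. D. Johnson, J. P. Crutchfield, C. J. Ellison, and C. S. McTague. Enumerating finitary processes. arXiv:1011.0036, 2010.
3. A. D. Korshunov. Enumeration of finite automata. *Problemy Kibernetiki*, 34:5–82, 1978.
4. F. Bassino and C. Nicaud. Enumeration and random generation of accessible automata. *Theor. Comput. Sci.*, 381:86–104, 2007.
5. F. Bassino, J. David, and A. Sportiello. Asymptotic enumeration of minimal automata. arXiv:1109.5683, 2011.
6. M. Drmota and R. Nedela. Asymptotic enumeration of reversible maps regardless of genus. *Ars Math. Contemp.*, 5:77–97, 2012.
7. M. S. Im and M. Khovanov. Topological theories and automata. arXiv:2202.13398, 2022.
8. D. Lind and B. Marcus. *An Introduction to Symbolic Dynamics and Coding*. Cambridge University Press, 1995.
9. N. F. Travers and J. P. Crutchfield. Equivalence of history and generator ε-machines. arXiv:1111.4500, 2011.
10. F. R. K. Chung, R. L. Graham, P. Frankl, and J. B. Shearer. Some intersection theorems for ordered sets and graphs. *J. Combin. Theory Ser. A*, 43:23–37, 1986.
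11. N. Littlestone. Learning quickly when irrelevant attributes abound: A new linear-threshold algorithm. *Machine Learning*, 2:285–318, 1988.
12. J. E. Hopcroft and J. D. Ullman. *Introduction to Automata Theory, Languages, and Computation*. Addison-Wesley, 1979.
13. N. J. Fine and H. S. Wilf. Uniqueness theorems for periodic functions. *Proc. Amer. Math. Soc.*, 16:109–114, 1965.
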